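# The Price of Prior-itizing: How Much Accuracy Is Lost When a Risk Profile Becomes a Privacy Budget?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazan and Reiter convert an agency's disclosure risk profile into a budget for differential privacy (DP). We ask how much worst-case mean squared error the agency could save by meeting the profile directly. We use their adversaries, and we consider statistics that ignore at least one type of record. Each profile has an explicit threshold, at least twice the recommended budget, at or above which DP loses nothing. At any fixed budget below the threshold, the largest loss over $d$-dimensional statistics of $n$ records is a factor of order $\min\{n,d\}^2$. A polynomial loss remains under approximate DP with polynomially small $\delta$. For Kazan and Reiter's inclusion profiles and their 5% survey profile, the threshold is infinite. For linear statistics, with error measured over data sets of all sizes, the loss is bounded independently of the dimension. For inclusion profiles at the recommended budget, that bound is a factor of two, and a single count attains it.

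## 1 Introduction

An agency that adopts differential privacy [4] has to choose a budget $\varepsilon$. Kazan and Reiter [9] propose that it first write down a *risk profile*, which limits an adversary's posterior probability of disclosure as a function of the prior. They then compute a budget $\varepsilon_*$ at which every DP mechanism respects these limits. A carefully tailored profile yields a larger $\varepsilon_*$ and hence a more accurate release.

The agency's stated requirement, however, is the profile, and DP is only a sufficient condition for it. Any improvement on [9], whether a sharper analysis or a new mechanism, is limited by the most accurate mechanism that meets the profile. We compare that mechanism with the most accurate DP mechanism.

Our criterion is worst-case mean squared error (MSE). We assume that some type of record, such as an out-of-scope respondent, does not affect the statistic. We obtain the following results.

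- **A sharp threshold.** Each profile determines a number $\varepsilon_-\in[2\varepsilon_*,\infty]$. With $\varepsilon\ge\varepsilon_-$, DP matches every mechanism that meets the profile. With any fixed $\varepsilon<\varepsilon_-$, some $d$-dimensional statistic has MSE at most 3 under the profile on all data sets, while DP incurs MSE $\Omega(\min\{n,d\}^2)$ on data sets of at most $n$ records. No ratio of larger order is possible. For inclusion profiles, even $\varepsilon=0.99\log n$ leaves a polynomial gap.

- **A separation from approximate DP.** Below the same threshold, $(\varepsilon,\delta)$-DP loses a polynomial factor when $\delta$ is polynomially small. We do not determine the best exponent here.

- **A limit on improvements for tables.** For linear statistics on data sets of unrestricted size, the ratio is bounded by a constant that depends only on the profile and the budget. For inclusion profiles at $\varepsilon_*$, the best constant is exactly 2. For one count, we give the minimax mechanism for every profile.

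## 2 Background and Motivation

### 2.1 Differential Privacy

Records have types in a finite set $\mathcal Y=\{0,1,\dots,m\}$, where $m\ge1$. A data set is a histogram $x\in\mathbb N^{\mathcal Y}$ containing $|x|$ records. Adding a record of type $y$ gives $x+e_y$. The agency wants to publish $T(x)\in\mathbb R^d$. A mechanism assigns to each $x$ the law $\mu_x$ of a release $T^*$.

A mechanism is $(\varepsilon,\delta)$-DP if $\mu_x(E)\le e^\varepsilon\mu_{x'}(E)+\delta$ for all events $E$ whenever $x$ and $x'$ differ by adding or removing one record. We call a mechanism **$[v,u]$-bounded** if, as measures,

$$v\,\mu_x\le\mu_{x+e_y}\le u\,\mu_x\qquad\text{for all }x,y.$$

Thus $\varepsilon$-DP means $[e^{-\varepsilon},e^\varepsilon]$-bounded. Post-processing preserves boundedness.

### 2.2 Risk Profiles

An adversary has a model $\mathcal M$ for a target's inclusion indicator $I_i$, the target's type $Y_i$, and the other records $X_{-i}$. As in [9], the adversary knows the mechanism and treats $X_{-i}$ as independent of $(I_i,Y_i)$. For a set $\mathcal S\subseteq\mathcal Y$, put

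$$p=P_{\mathcal M}[I_i=1],\qquad q=P_{\mathcal M}[Y_i\in\mathcal S\mid I_i=1].$$

A risk profile is a function $r^*:(0,1]^2\to[1,\infty]$.

**Definition 1 (Meeting a Profile).** A mechanism *meets* $r^*$ if

$$P_{\mathcal M}[Y_i\in\mathcal S,\ I_i=1\mid T^*\in E]\le r^*(p,q)\,pq$$

for every such adversary, every $\mathcal S$ with $pq>0$, and every event $E$ of positive probability.

For discrete releases, this is the guarantee obtained in [9]. Call $(p,q)$ *active* if $pq\,r^*(p,q)<1$. Other priors impose no constraint. For an active prior, define

$$A=\frac{p(1-q)}{1/r^*(p,q)-pq},\qquad B=\frac{1-p}{1/r^*(p,q)-pq},$$

and let

$$\phi(v)=\inf_{(p,q)\text{ active}}(Av+B),\qquad 0\le v\le1.$$

Theorem 1 of [9] bounds the posterior-to-prior ratio under $\varepsilon$-DP by $\{pq+e^{-2\varepsilon}p(1-q)+e^{-\varepsilon}(1-p)\}^{-1}$. Rearranging shows that the budget $\varepsilon_*$ recommended there is the largest $\varepsilon$ with $e^\varepsilon\le\phi(e^{-\varepsilon})$.

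### 2.3 Measures of Accuracy

Using the Euclidean norm, define

$$R^*(T)=\inf_{\mu\text{ meets }r^*}\ \sup_x E\|T^*-T(x)\|^2,\qquad R_{\varepsilon,\delta}(T;n)=\inf_{\mu\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{|x|\le n}E\|T^*-T(x)\|^2.$$

We omit $\delta$ when it is zero and $n$ when it is infinite.

## 3 Theoretical Results

Supporting lemmas are stated in Appendix A, and the proofs are in Appendix B. Two assumptions hold throughout.

**Assumption 1.** The profile is nondegenerate: $0<\varepsilon_*<\infty$.

**Assumption 2.** The statistic ignores records of type 0: $T(x+e_0)=T(x)$ for all $x$.

Assumption 2 restricts only the statistic, so mechanisms may still use these records. The **price** of DP is

$$\rho_{\varepsilon,\delta}(n,d)=\sup_T\frac{R_{\varepsilon,\delta}(T;n)}{R^*(T)}.$$

The supremum ranges over all $m$ and all $\mathbb R^d$-valued statistics satisfying Assumption 2 with $0<R^*(T)<\infty$. In this ratio, DP needs to be accurate only up to size $n$, while its competitor must be accurate at every size.

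The function $\phi$ is finite, continuous, concave and nondecreasing, and $\phi(e^{-\varepsilon_*})=e^{\varepsilon_*}$. Define two further budgets by

$$e^{\varepsilon_+}=\phi(1),\qquad e^{-\varepsilon_-}=\min\{v\in[0,1]:\phi(v)\ge1\}.$$

Since $B\ge0$, we have $\phi(tv)\ge t\phi(v)$ for $t\in[0,1]$. Take $t=e^{-\varepsilon_*}$ with $v=1$ and with $v=e^{-\varepsilon_*}$. Together with monotonicity, this gives

$$\varepsilon_*\le\varepsilon_+\le2\varepsilon_*\le\varepsilon_-.\tag{1}$$

**Lemma 1.** *A mechanism meets $r^*$ if and only if*

$$\mu_{x+e_y}\le A\,\mu_{x+e_{y'}}+B\,\mu_x\tag{2}$$

*for all active priors, all $x$, and all $y\ne y'$. In particular, a $[v,u]$-bounded mechanism meets $r^*$ whenever $u\le\phi(v)$.*

**Lemma 2.** *If a mechanism meets $r^*$ with MSE at most $R$ on every data set, then some $[e^{-\varepsilon_-},e^{\varepsilon_+}]$-bounded mechanism also has MSE at most $R$ on every data set.*

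Our main result shows that the price jumps at $\varepsilon_-$.

**Theorem 1.** *Fix a profile.*

*(a) If $\varepsilon\ge\varepsilon_-$, then $R_\varepsilon(T)\le R^*(T)$ for every $T$.*

*(b) Fix $0<\varepsilon<\varepsilon_-$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $\min\{n,d\}$,*

$$C_1\min\{n,d\}^2\le\rho_\varepsilon(n,d)\le C_2\min\{n,d\}^2.$$

*(c) Suppose $\phi(0)>1$. Fix $0<\beta<1$ and let $\varepsilon=\beta\log n$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $n$ and all $d\ge n$,*

$$C_1\frac{n^{2-2\beta}}{\log^2n}\le\rho_\varepsilon(n,d)\le C_2\,n^{2-2\beta}.$$

By (1), the recommended budget always falls under part (b). The lower bound uses a packing argument, and such bounds often disappear when $\delta$ is positive. Here a polynomial gap survives.

**Theorem 2.** *Fix a profile and $0<\varepsilon<\varepsilon_-$, and write $N=\min\{n,d\}$. There are constants $C_1,\gamma>0$ such that, for all sufficiently large $N$ and all sufficiently small $\delta>0$,*

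$$\rho_{\varepsilon,\delta}(n,d)\ge C_1\min\left\{\left(\frac{N}{\log N}\right)^{2/3},\ \delta^{-\gamma}\right\}.$$

We next consider *linear* statistics, $T(x)=\sum_yx_ya_y$ with $a_y\in\mathbb R^d$ and $a_0=0$. These include arbitrary collections of overlapping counts and totals.

Let $G_\lambda$ be geometric on $\{0,1,\dots\}$ with ratio $e^{-\lambda}$. Its variance is $V(\lambda)=e^{-\lambda}/(1-e^{-\lambda})^2$. Set $G_\infty=0$ and $V(\infty)=0$.

**Theorem 3.** *Let $T$ be linear.*

*(a) $R_{\varepsilon_+}(T)\le2R^*(T)$.*

*(b) For all $\varepsilon,\sigma>0$,*

$$R_\varepsilon(T)\le\frac1{\varepsilon^2}\left(\varepsilon_++\frac1{2\sigma^2}\right)^2\left(2+\frac{\sigma^2}{V(\varepsilon_+)}\right)R^*(T).$$

*(c) If $T$ counts the records in a nonempty set of types, then*

$$R^*(T)=V(\varepsilon_+)+V(\varepsilon_-),\qquad R_\varepsilon(T)=2V(\varepsilon).$$

*The first value is attained by adding $G_{\varepsilon_+}-G_{\varepsilon_-}$, with independent terms, and subtracting its mean. In particular, (a) is an equality for a count when $\varepsilon_-=\infty$.*

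## 4 Using the Results to Assess a Budget

We apply the theorems to the kinds of profile studied in [9].

**Example 1 (Inclusion profiles).** Suppose $r^*(p,q)=\infty$ unless $q=1$, so that only inclusion in the data is of concern. Then $A=0$ and $\phi\equiv e^{\varepsilon_*}>1$. Hence $\varepsilon_+=\varepsilon_*$ and $\varepsilon_-=\infty$. For a linear statistic, no method that meets the profile can do more than halve the MSE of the best $\varepsilon_*$-DP mechanism. For general statistics, no fixed budget keeps the price bounded.

**Example 2 (The survey profile).** Suppose $r^*(0.05,q)=\max\{\tilde a/(0.05q),3\}$, with $r^*=\infty$ elsewhere. Every active prior has $B\ge3\times0.95$. Thus $\phi(0)>1$, and again $\varepsilon_-=\infty$.

**Example 3 (Profiles that depend only on $pq$).** This class includes constant profiles and bounds on the posterior minus the prior. For fixed $pq$, the quantity $Av+B$ is smallest at $p=1$, where $B=0$. Hence $\phi(v)=v\phi(1)$ and $\varepsilon_+=\varepsilon_-=2\varepsilon_*$. DP needs exactly twice the recommended budget to catch up on every statistic.

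Table 1 evaluates Theorem 3(c). Its third row is the most permissive profile in the infant mortality study of [9].

| Profile | $\varepsilon_*$ | $\varepsilon_+$ | $\varepsilon_-$ | Geometric mechanism at $\varepsilon_*$ | Optimum under the profile |
|---|---|---|---|---|---|
| $r^*\equiv3$ | 0.55 | 1.10 | 1.10 | 2.54 | 1.22 |
| $r^*(p,1)=\max\{0.25/p,3\}$ | 1.30 | 1.30 | $\infty$ | 1.02 | 0.72 |
| $r^*(p,1)=\max\{0.5/p,5\}$ | 2.20 | 2.20 | $\infty$ | 0.53 | 0.38 |
| Survey, $\tilde a=0.1$ | 1.16 | 1.17 | $\infty$ | 1.16 | 0.81 |

*Table 1: Budgets and root MSE for one count.*

A simple task shows where the larger gains come from.

**Example 4 (The least affected group).** An agency with $\phi(0)>1$ wants to name the group with the fewest cases among $m$ disjoint groups. It adds an independent copy of $G_{\log\phi(0)}$ to each count and names the smallest. This is $[0,\phi(0)]$-bounded, so it meets the profile. The named count exceeds the minimum by at most the noise added to a minimizer. That noise has mean $1/(\phi(0)-1)$, whatever $m$ is.

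Under $\varepsilon$-DP, start with $k=\lfloor\log(m/2)/\varepsilon\rfloor$ cases in each group. Some group is named with probability at most $1/m$. After its cases are deleted, it is named with probability at most $1/2$, so the expected excess is at least $k/2$.

The profile therefore lets a release point to what is absent from the data much more strongly than DP does. Theorem 1 turns this logarithmic advantage into a polynomial one by using exponentially many overlapping groups.

## 5 Relationship to Prior Work

The closest work is [9], which proves that $\varepsilon_*$-DP suffices for a profile. Kazan et al. [10] extend the method to approximate DP, and Pathiraja and Reiter [15] develop a version for odds ratios. Two-sided bounds on belief updates are known to characterize DP [4, 10, 11]. A risk profile gives only an upper bound. Li et al. [13] drew this distinction in defining positive and negative membership privacy, and Lemma 1 is a routine calculation in the spirit of [9, 13].

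One-sided noise is also known. It is used in one-sided DP [12] and asymmetric DP [16], which improve utility by treating certain records or attribute values as nonsensitive. We are not aware of earlier results that determine the largest accuracy gain a risk profile permits, or the budget at which that gain ends.

Our proofs borrow several tools:

- Packing arguments and norm-based noise are from Hardt and Talwar [7]. De [2] used well-separated families of data sets to build hard nonlinear queries.
- The reduction to additive noise follows an idea of Bhaskara et al. [1].
- Our selector is a variant of the exponential mechanism [14]. The damping in Theorem 2 is in the spirit of propose-test-release [3].
- Optimality of the geometric mechanism under DP is due to Ghosh et al. [6]. Our asymmetric version uses the sign-change argument of Karlin and Novikoff [8].

## 6 Commentary

For tables under an inclusion profile, converting the profile to a budget costs little. For general statistics, the conversion can cost a factor of order $d^2$, the order incurred by generic noise calibrated to global sensitivity.

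The gains have a privacy cost. When $\varepsilon_-=\infty$, the optimal count mechanism can prove to an informed adversary that the target was not counted. The profile permits this, whereas DP forbids it. An agency that objects to such a release has a preference that its profile does not record.

The statistics in Theorems 1 and 2 are designed for the proofs, and we make no claim of computational efficiency. Three questions remain open. Theorem 1(c) has a gap of $\log^2n$. For approximate DP, the Gaussian mechanism [5] and inequality (5) below give $\rho_{\varepsilon,\delta}=O(d\log(1/\delta))$, so for sufficiently small inverse-polynomial $\delta$ the exponent of $d$ lies between $2/3$ and $1$ when $n\ge d$. Finally, Theorem 3 does not cover competitors that are accurate only on data sets of bounded size.

## A Additional Results

We write $\mathcal L(Z)$ for the law of $Z$.

**Lemma 3 (Additive noise).** *Let $T$ be linear. If a $[v,u]$-bounded mechanism has MSE at most $R$ on every data set, then there is a random vector $Z$ with $E\|Z\|^2\le R$ and*

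$$v\,\mathcal L(Z)\le\mathcal L(Z+a_y)\le u\,\mathcal L(Z)\qquad\text{for all }y.$$

**Lemma 4 (Least variance).** *Let $0<\lambda<\infty$ and $0<\lambda'\le\infty$. If a real random variable $Z$ with finite variance satisfies $e^{-\lambda'}\mathcal L(Z)\le\mathcal L(Z+1)\le e^\lambda\mathcal L(Z)$, then $\operatorname{Var}Z\ge V(\lambda)+V(\lambda')$.*

**Lemma 5 (Packing).** *Let $|\mathcal C|\ge4e^{\varepsilon k}$. For each $c\in\mathcal C$, let $x^c$ be obtained by deleting $k$ records from a common data set $x^\circ$. Let the points $z_c$ be pairwise at least $1/2$ apart. If a mechanism is $(\varepsilon,\delta)$-DP and $\delta ke^{\varepsilon k}\le1/4$, then*

$$\frac1{|\mathcal C|}\sum_cE_{x^c}\|T^*-z_c\|^2\ge\frac1{32}.$$

The last lemma is the main construction. For $\varepsilon>0$, $0<\eta\le1$ and an integer $k\ge1$, set

$$\lambda=\varepsilon+3\eta,\qquad\kappa=\frac1{1-e^{-\eta}},\qquad b=\lceil\kappa e^\lambda/\eta\rceil,\qquad m=kb,$$

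$$K=\lceil4e^{\varepsilon k}\rceil,\qquad w_0=\kappa(m+3),\qquad H=\frac{\eta^2k}{\lambda}-\log(w_0+8).$$

**Lemma 6 (Weights).** *Suppose $H>0$. There is a family $\mathcal C$ of $K$ distinct $k$-subsets of $\{1,\dots,m\}$, with positive weights $w_c(s)$ for $c\in\mathcal C$ and $s\subseteq\{1,\dots,m\}$, such that the following hold. Write $W=w_0+\sum_cw_c$ and $W_c=W-w_c$.*

1. *Removing an element from $s$ multiplies each $w_c$ by a factor in $[e^{-\lambda},e^\eta]$.*
2. *It multiplies each of $W$, $W_c$ and $\max\{w_c,1\}$ by a factor in $[e^{-\eta},e^\eta]$.*
3. *$w_c(c)\ge e^HW_c(c)$ for every $c\in\mathcal C$.*

## B Proofs

### Proof of Lemma 1

Fix an event $E$. Let $L_1$ and $L_2$ be its probabilities given that the target is included with $Y_i\in\mathcal S$ and with $Y_i\notin\mathcal S$, respectively. Let $L_0$ be the mean of $\mu_{X_{-i}}(E)$. By Bayes' rule, the requirement is

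$$L_1\le r^*(p,q)\{pqL_1+p(1-q)L_2+(1-p)L_0\}.$$

For an active prior, this is $L_1\le AL_2+BL_0$. The $L_2$ term is absent when $q=1$.

For necessity, consider an adversary who knows $X_{-i}=x$, takes $\mathcal S=\{y\}$, and puts masses $q$ and $1-q$ on $y$ and $y'$. The requirement is then (2). For sufficiency, average (2) over $x$, $y\in\mathcal S$ and $y'\notin\mathcal S$. This is valid because $X_{-i}$ has the same law in all three cases.

Finally, boundedness with $u\le\phi(v)$ gives

$$\mu_{x+e_y}\le u\mu_x\le(Av+B)\mu_x\le A\mu_{x+e_{y'}}+B\mu_x.\qquad\square$$

### Proof of Lemma 2

Put $\mu_x^{(L)}=L^{-1}\sum_{j=0}^{L-1}\mu_{x+je_0}$. These laws satisfy (2). By Assumption 2, their second moments about $T(x)$ are at most $R$, so they are tight for each $x$. Along a diagonal subsequence they converge weakly to laws $\nu_x$.

The second-moment bound passes to the limit by lower semicontinuity. So does (2), as one sees by testing against nonnegative bounded continuous functions. Also, $\mu^{(L)}_{x+e_0}$ and $\mu_x^{(L)}$ are within $1/L$ in total variation, so $\nu_{x+e_0}=\nu_x$.

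For $y\ne0$, apply (2) to the pairs $(y,0)$ and $(0,y)$. For every active prior,

$$\nu_{x+e_y}\le(A+B)\nu_x,\qquad\nu_x\le A\nu_{x+e_y}+B\nu_x.$$

The first inequality gives $\nu_{x+e_y}\le e^{\varepsilon_+}\nu_x$. Now suppose $\nu_x(E)>0$ and $v=\nu_{x+e_y}(E)/\nu_x(E)\le1$. The second inequality gives $\phi(v)\ge1$, so $v\ge e^{-\varepsilon_-}$. $\square$

### Proof of Lemma 3

Let $Z_x$ be the error $T^*-T(x)$ on input $x$. Translating the boundedness inequalities by $-T(x)$ gives

$$v\,\mathcal L(Z_x)\le\mathcal L(Z_{x+e_y}+a_y)\le u\,\mathcal L(Z_x).$$

Average over $x\in\{0,\dots,L-1\}^{\mathcal Y}$. The averages of $\mathcal L(Z_x)$ and $\mathcal L(Z_{x+e_y})$ are within $1/L$ in total variation, and they have second moments at most $R$. As in the previous proof, a subsequential weak limit has the required properties. $\square$

### Proof of Lemma 4

First let $Z$ be integer valued, with mass function $f$. Then $f(i+1)\ge e^{-\lambda}f(i)$ and $f(i-1)\ge e^{-\lambda'}f(i)$ for all $i$.

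Let $g$ be the mass function of $G_\lambda-G_{\lambda'}+Q$, with independent terms. Here $Q$ is supported on two consecutive integers $j,j+1$ and is chosen so that $f$ and $g$ have the same mean. We have

$$g(i+1)=e^{-\lambda}g(i)\quad(i\ge j+1),\qquad g(i-1)=e^{-\lambda'}g(i)\quad(i\le j).$$

So if $f\ge g$ at some $i\ge j+1$, this persists to the right. If $f\ge g$ at some $i\le j$, it persists to the left. Hence $\{f<g\}$ is an interval of integers.

If the interval is empty, then $f=g$. It cannot be $\mathbb Z$ or a half-line, because $f-g$ sums to zero against every affine function. In the remaining case it is a finite interval $[i_0,i_1]$, and

$$\sum_i(i-i_0+\tfrac12)(i-i_1-\tfrac12)\{f(i)-g(i)\}\ge0$$

term by term. The affine part of the quadratic contributes zero. Thus $f$ has at least the variance of $g$, which is at least $V(\lambda)+V(\lambda')$.

For real $Z$, divide $[0,1)$ into $L$ equal intervals and condition on the one containing the fractional part of $Z$. These events are invariant under integer shifts, so the conditional law of $\lfloor Z\rfloor$ satisfies the hypothesis. Each conditional standard deviation of $Z$ is therefore at least $\sqrt{V(\lambda)+V(\lambda')}-1/L$. Apply the law of total variance and let $L\to\infty$. $\square$

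### Proof of Lemma 5

The open balls $E_c$ of radius $1/4$ about the points $z_c$ are disjoint. Applying DP $k$ times gives

$$\mu_{x^c}(E_c)\le e^{\varepsilon k}\mu_{x^\circ}(E_c)+\delta ke^{\varepsilon k}.$$

The average of the right side over $c$ is at most $1/2$. Outside $E_c$, the squared error is at least $1/16$. $\square$

### Proof of Lemma 6

For a $k$-set $c$, define

$$g_c(s)=\eta k-\lambda|c\setminus s|-\eta|s\setminus c|,\qquad w_c(s)=\exp\big(\min\{g_c(s),\ \eta g_c(s)/\lambda\}\big).$$

Removing an element of $s$ changes $g_c$ by $-\lambda$ or by $+\eta$. The map $g\mapsto\min\{g,\eta g/\lambda\}$ is increasing with slope at most 1, which proves item 1. Also, $\log\max\{w_c,1\}=(\eta/\lambda)\max\{g_c,0\}$. This proves item 2 for $\max\{w_c,1\}$.

We now choose the family. Split $\{1,\dots,m\}$ into $k$ blocks of size $b$, and form a random $c$ by drawing one element uniformly from each block.

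Fix $s$. A block that contains $j$ elements of $s$ contributes to the mean of $e^{g_c(s)-\eta k}$ the factor

$$\frac jb\,e^{-\eta(j-1)}+\left(1-\frac jb\right)e^{-\lambda-\eta j}\le\frac\kappa b+e^{-\lambda}\le e^{-\lambda+\eta}.$$

Here we used $je^{-\eta(j-1)}\le\sum_{i\ge0}e^{-\eta i}=\kappa$. Consequently $E\,w_c(s)\le E\,e^{g_c(s)}\le e^{-(\varepsilon+\eta)k}$.

Draw $2K\le10e^{\varepsilon k}$ sets independently. Since $H>0$, we have $e^{\eta k}>w_0+8>10$. Summing over the draws gives

$$\sum_cE\,w_c(s)\le1\qquad\text{for every fixed }s.\tag{3}$$

For $X\in[0,1]$ we have $Ee^X\le\exp\{(e-1)EX\}$. By (3), Markov's inequality and a union bound over $s$, the statement

$$\sum_c\min\{w_c(s),1\}\le m+3\qquad\text{for all }s\tag{4}$$

fails with probability at most $2^me^{e-1}e^{-m-3}<1/2$.

Call a draw $c$ *crowded* if the other draws have total weight greater than 8 at $s=c$. Conditioning on $c$ and using (3), this has probability at most $1/8$. So more than $K$ draws are crowded with probability at most $1/4$.

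Some outcome therefore satisfies (4) and has $K$ uncrowded draws. Let these form $\mathcal C$. They are distinct, because $w_c(c)=e^{\eta^2k/\lambda}>8$. Moreover, $W_c(c)\le w_0+8=e^{-H}w_c(c)$, which is item 3.

It remains to prove item 2 for the sums. Let $\widetilde W$ be $w_0$ plus the sum of $w_c$ over any subfamily of $\mathcal C$. Let $s'$ be $s$ with one element removed. Item 1 gives $\widetilde W(s')\le e^\eta\widetilde W(s)$. In the other direction,

$$w_c(s)\le e^\eta\big[w_c(s')+\min\{w_c(s),1\}\big].$$

This is immediate if $w_c(s)\le1$. Otherwise it follows from the bound on $\max\{w_c,1\}$. Summing and using (4),

$$\widetilde W(s)\le w_0+e^\eta\{\widetilde W(s')-w_0\}+e^\eta(m+3)=e^\eta\widetilde W(s').\qquad\square$$

### Proof of Theorem 1

*Part (a).* By (1), the mechanism of Lemma 2 is $\varepsilon$-DP whenever $\varepsilon\ge\varepsilon_-$.

*Upper bounds in (b) and (c).* Take any $R>R^*(T)$, and let $\nu$ be the mechanism of Lemma 2. Since $\nu_{x+e_y}\le e^{\varepsilon_+}\nu_x$, a draw from $\nu_{x+e_y}$ has second moment at most $e^{\varepsilon_+}R$ about $T(x)$. It has second moment at most $R$ about $T(x+e_y)$. Minkowski's inequality gives

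$$\Delta:=\sup_{x,y}\|T(x+e_y)-T(x)\|\le(1+e^{\varepsilon_+/2})\sqrt{R^*(T)}.\tag{5}$$

In particular, every nonconstant statistic has $R^*(T)>0$.

The constant release $T(0)$ has MSE at most $n^2\Delta^2$ when $|x|\le n$. Adding noise with density proportional to $e^{-\varepsilon\|z\|/\Delta}$ is $\varepsilon$-DP. The norm of this noise is Gamma with shape $d$ and scale $\Delta/\varepsilon$, so the MSE is $d(d+1)\Delta^2/\varepsilon^2$. These two mechanisms give the upper bound in (b).

For (c), delete each record independently with probability $e^{-\varepsilon}$ and then run $\nu$. Conditioning on whether an added record is deleted shows that the result is $[e^{-\varepsilon},e^{\varepsilon_+}]$-bounded. It is therefore $\varepsilon$-DP once $\varepsilon\ge\varepsilon_+$. For $|x|\le n$, the number of deleted records has second moment at most $(1+ne^{-\varepsilon})^2$. The root MSE is thus at most $\sqrt R+\Delta(1+n^{1-\beta})$, as required.

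*The selector.* We turn to the lower bounds. Since $\phi(e^{-\varepsilon_-})\ge1$ and $\phi(1)>1$, concavity gives $\phi(e^{-\varepsilon})>1$ for $\varepsilon<\varepsilon_-$. By continuity, we can choose $\eta\in(0,1]$ with

$$e^{4\eta}\le\phi(e^{-\varepsilon-6\eta}).\tag{6}$$

Take $k$ with $H>0$ and $d\ge2\varepsilon k+3$, and apply Lemma 6. By comparing volumes, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^d$ has at least $2^d\ge K$ points. Assign distinct points $z_c$ of such a subset to the sets $c\in\mathcal C$.

Let $s(x)=\{y\ge1:x_y=0\}$ be the set of absent types. The *selector* draws $J=c$ with probability $w_c/W$ and $J=\bot$ with probability $w_0/W$, all evaluated at $s(x)$. Put $z_\bot=0$.

Adding a record either leaves $s(x)$ unchanged or removes one element from it. By Lemma 6, the selector is $[e^{-\varepsilon-4\eta},e^{2\eta}]$-bounded.

*The statistic and its release.* Define $h_\bot=0$ and

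$$h_c=\min\Big\{H,\ \max\Big\{0,\ \log\frac{w_c}{W_c}\Big\}\Big\},\qquad T(x)=\sum_{c\in\mathcal C}h_c(s(x))\,z_c.$$

This statistic satisfies Assumption 2. At most one $h_c$ is positive, since $h_c>0$ forces $w_c>W/2$.

Because $W_c\ge1$, replacing $w_c$ by $\max\{w_c,1\}$ in the numerator does not change $h_c$. Item 2 of Lemma 6 then shows that one record changes $h_c$ by at most $2\eta$.

Release $T^*=(h_J+\Lambda)z_J$, where $\Lambda$ is independent Laplace noise of scale 1. Given $J$, one record changes the density of $h_J+\Lambda$ by a factor in $[e^{-2\eta},e^{2\eta}]$. The release is therefore $[e^{-\varepsilon-6\eta},e^{4\eta}]$-bounded. By (6) and Lemma 1, it meets the profile.

The centered noise $\Lambda$ contributes at most 2 to the MSE. If every $h_c$ is zero, there is no other error. Otherwise, let $c$ be the index with $h_c>0$. The remaining squared error is zero when $J=c$ and at most $h_c^2$ when $J\ne c$. The latter has probability $W_c/W\le e^{-h_c}$. Hence

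$$R^*(T)\le2+\sup_{h\ge0}h^2e^{-h}<3.$$

*The error under DP.* Let $x^\circ$ contain one record of each type $1,\dots,m$. Obtain $x^c$ by deleting the records whose types lie in $c$. Then $s(x^c)=c$, and item 3 of Lemma 6 gives $T(x^c)=Hz_c$. If $m\le n$, Lemma 5 applied to $T^*/H$ yields $R_\varepsilon(T;n)\ge H^2/32$. Therefore

$$\rho_\varepsilon(n,d)\ge H^2/96.$$

*Choice of parameters.* Take $k=\lfloor\min\{n/b,\ (d-3)/(2\varepsilon)\}\rfloor$. In (b), the numbers $\eta$, $\lambda$ and $b$ are constants. So $H=\Theta(\min\{n,d\})$ once $\min\{n,d\}$ is large.

In (c), the constant $\eta=\min\{1,\tfrac14\log\phi(0)\}$ satisfies (6) for every $\varepsilon$. Then $b=\Theta(n^\beta)$, $k=\Theta(n^{1-\beta})$ and $H=\Theta(n^{1-\beta}/\log n)$. $\square$

### Proof of Theorem 2

We use many small copies of the selector, and we damp the statistic when too many copies are hard to read.

Fix $\eta$ as in (6). For a large integer $M$, let $k=\lceil(2\lambda/\eta^2)\log M\rceil$, so that $H\ge\log M$. Choose the points $z_c$ in dimension $d_0=\lceil2\varepsilon k+3\rceil$. There is a constant $C\ge1$ such that, for all large $M$,

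$$\max\{Mm,\ Md_0\}\le CM\log M,\qquad4ke^{\varepsilon k}\le M^C.$$

Set $M=\lfloor\min\{N/(C\log N),\ \delta^{-1/C}\}\rfloor$, which is large under the hypotheses. Then $Mm\le n$, $Md_0\le d$ and $\delta ke^{\varepsilon k}\le1/4$.

*The statistic.* Use type 0 together with $M$ disjoint strata of $m$ types each. Let $s_j(x)$ be the set of absent types in stratum $j$. Call the stratum *regular* if $s_j(x)\in\mathcal C$. Put $t_j=z_{s_j(x)}$ for a regular stratum and $t_j=0$ otherwise.

Let $D(x)$ be the number of irregular strata. With $F=M^{1/3}$, define

$$\psi(r)=\min\{1,\max\{0,1-r/F\}\},\qquad T(x)=\psi(D(x))\,t,\qquad t=(t_1,\dots,t_M).$$

Pad $T$ with zeros to reach dimension $d$.

*A release that meets the profile.* Run the selector independently in each stratum, and let $\hat t=(z_{J_1},\dots,z_{J_M})$. Release

$$T^*=\psi\big(D(x)+\Lambda/(2\eta)\big)\,\hat t.$$

One record affects at most one selector and changes $D$ by at most 1. The release is again $[e^{-\varepsilon-6\eta},e^{4\eta}]$-bounded, so it meets the profile.

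The function $\psi$ is $1/F$-Lipschitz, and $\|\hat t\|^2\le M$. Hence

$$E\|T^*-T(x)\|^2\le\frac M{\eta^2F^2}+2\psi(D(x))^2\,E\|\hat t-t\|^2.$$

The second term vanishes unless $D(x)<F$. In a regular stratum, item 3 of Lemma 6 shows that $J_j\ne s_j(x)$ with probability at most $e^{-H}\le1/M$. The squared error in any stratum is at most 4. Therefore

$$R^*(T)\le\frac M{\eta^2F^2}+8(F+1)=O(M^{1/3}).$$

*The error under approximate DP.* Draw $c_1,\dots,c_M$ independently and uniformly from $\mathcal C$, and place the data set $x^{c_j}$ in stratum $j$. The combined data set has at most $n$ records. All its strata are regular, so $T=(z_{c_1},\dots,z_{c_M})$.

For each $j$, condition on the other strata and apply Lemma 5 to the $j$th component of the release. Summing over $j$ gives $R_{\varepsilon,\delta}(T;n)\ge M/32$. The ratio is $\Omega(M^{2/3})$, which proves the theorem with $\gamma=2/(3C)$. $\square$

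### Proof of Theorem 3

Take any $R>R^*(T)$. Lemmas 2 and 3 give a vector $Z$ with $E\|Z\|^2\le R$ and

$$e^{-\varepsilon_-}\mathcal L(Z)\le\mathcal L(Z+a_y)\le e^{\varepsilon_+}\mathcal L(Z)\qquad\text{for all }y.\tag{7}$$

Let $Z'$ be an independent copy of $Z$.

*Part (a).* Put $U=Z-Z'$. Then $U+a_y=(Z+a_y)-Z'$ and $U-a_y=Z-(Z'+a_y)$. By the upper bound in (7), both have law at most $e^{\varepsilon_+}\mathcal L(U)$. Thus $T(x)+U$ is $\varepsilon_+$-DP. Its MSE is $2\operatorname{tr}\operatorname{Cov}(Z)\le2R$.

*Part (b).* Fix $a=a_y$ and put $\theta=e^{-\varepsilon_+}$. By (7),

$$\pi=\frac{\mathcal L(Z)-\theta\,\mathcal L(Z+a)}{1-\theta}$$

is a probability measure with finite second moment. Iterating the identity $\mathcal L(Z)=(1-\theta)\pi+\theta\mathcal L(Z+a)$ shows that $Z$ has the law of $G_{\varepsilon_+}a$ plus an independent draw from $\pi$. In particular, $\operatorname{Cov}(Z)\succeq V(\varepsilon_+)aa^\top$.

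Let $\Xi$ be an independent centered Gaussian vector with covariance $\sigma^2\operatorname{Cov}(Z)/V(\varepsilon_+)$. This covariance dominates $\sigma^2aa^\top$. So the symmetric vector $U=Z-Z'+\Xi$ has the law of $(G_{\varepsilon_+}+\sigma\xi)a$ plus an independent vector, where $\xi$ is an independent standard normal. The law of $U$ does not depend on which $y$ we fixed.

Let $f$ be the density of $G_{\varepsilon_+}+\sigma\xi$. It satisfies $f(t-1)\le e^{\varepsilon_+}f(t)$. Also, $\log f(t)+t^2/(2\sigma^2)$ is convex, being the logarithm of a sum of exponentials of affine functions. Hence

$$(\log f)'(t)\ge(\log f)'(t-r)-r/\sigma^2\qquad(r\ge0).$$

Integrating over $r\in[0,1]$ gives $(\log f)'(t)\ge-\tau$, where $\tau=\varepsilon_++1/(2\sigma^2)$.

It follows that $\mathcal L(U+ra)\le e^{\tau r}\mathcal L(U)$ for every $r\ge0$. By symmetry, the same holds for $U-ra$. Taking $r=\varepsilon/\tau$ shows that $T(x)+(\tau/\varepsilon)U$ is $\varepsilon$-DP. Its MSE is at most $(\tau/\varepsilon)^2\{2+\sigma^2/V(\varepsilon_+)\}R$.

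*Part (c).* For a count, (7) and Lemma 4 give $R^*(T)\ge V(\varepsilon_+)+V(\varepsilon_-)$. The stated mechanism has exactly this MSE, so it remains to check that it meets the profile. Subtracting the mean is post-processing and can be ignored.

Fix $x$ and an integer output $t$. For an uncounted type $y$, we have $\mu_{x+e_y}(t)=\mu_x(t)$. For a counted type,

$$\mu_{x+e_y}(t)=\begin{cases}e^{\varepsilon_+}\mu_x(t),&t>T(x),\\ e^{-\varepsilon_-}\mu_x(t),&t\le T(x).\end{cases}$$

At each output, the factors for all types therefore lie in $[1,e^{\varepsilon_+}]$, or they all lie in $[e^{-\varepsilon_-},1]$. Since $e^{\varepsilon_+}=\phi(1)$ and $1\le\phi(e^{-\varepsilon_-})$, the last display in the proof of Lemma 1 gives (2) at every output. So the mechanism meets the profile.

Finally, Lemmas 3 and 4 with $\lambda=\lambda'=\varepsilon$ give $R_\varepsilon(T)\ge2V(\varepsilon)$. The two-sided geometric mechanism attains this value. $\square$
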